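\documentclass[11pt]{article}

\usepackage{amsfonts,latexsym,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\BM}{d_{\mathrm{BM}}}
\newcommand{\Runc}{R_{\mathrm{unc}}}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}

\begin{document}
\small

\title{\bf The exponent of the largest Banach--Mazur distance\\ to an unconditional convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
Let $X$ and $Y$ be real normed spaces of dimension $n\gr2$ and suppose that $X$ has a $1$-unconditional basis.
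It is proved that
$$ \BM(X,Y)\ls Cn^{3/4}(\ln n)^2 $$
with an absolute constant $C$.
The exponent $3/4$ is optimal: with probability at least $1-C/n$, a space constructed from two independent Gaussian polytopes has distance at least $cn^{3/4}(\ln n)^{-1/4}$ from $\ell_1^{\lceil n/2\rceil}\oplus\ell_\infty^{\lfloor n/2\rfloor}$.
Hence the cube, for which the corresponding exponent is known to be $2/3$, is not extremal among unconditional bodies.
It also follows that the direct sum of two asymptotic centers of the Banach--Mazur compactum need not be an asymptotic center.
For the upper bound, a penalized determinant is maximized over systems of vectors in the unit ball of $Y$.
The resulting exterior product estimates split the identity of $Y$ into three operators, which factor through complementary coordinate subspaces of $X$.
For the lower bound, Maurey's empirical method shows that the two summands would force two independent random subspaces to be almost orthogonal.
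\end{abstract}

\section{Introduction}

By John's theorem every $n$ dimensional normed space is within Banach--Mazur distance $\sqrt n$ of Euclidean space, while Gluskin~\cite{Gluskin81} showed that two such spaces can be at distance of order $n$ from each other.
Pe\l czy\'nski's questions~\cite{Pelczynski84} concern the range between these two facts: how well can a prescribed classical space approximate all the others?
The case of the cube has received most of the attention.
This paper determines the polynomial order of the worst case when the prescribed space is any space with a $1$-unconditional basis.

All spaces are real.
For normed spaces $X,Y$ of dimension $n$ put
$$ \BM(X,Y)=\inf\{\|T\|\,\|T^{-1}\|:\ T:X\to Y\ \hbox{invertible}\},\qquad R(X):=\sup_{\dim Y=n}\BM(X,Y). $$
The number $R(X)$ is the radius of the Banach--Mazur compactum with center $X$.
It always lies between $c\sqrt n$ and $n$.
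A sequence of spaces with $R(X)=O(\sqrt{\dim X})$ is called an asymptotic center.
A basis is $1$-unconditional if the norm is invariant under changes of signs of the coordinates; the unit ball is then called an unconditional body.
Put
$$ \Runc(n):=\sup\{R(X):\ \dim X=n,\ X\hbox{ has a $1$-unconditional basis}\}. $$
Direct sums carry the maximum norm.
Background on these notions can be found in~\cite{Pisier89,Tomczak89}.

When both spaces have symmetries, the general bound $n$ was improved long ago.
Tomczak-Jaegermann~\cite{Tomczak83} obtained $C\sqrt n$ for two spaces with $1$-symmetric bases, and Lindenstrauss and Szankowski~\cite{LS86} obtained $n^{2/3+o(1)}$ for two spaces with $1$-unconditional bases.
When one of the spaces is arbitrary, progress has been slower.
Bourgain and Szarek~\cite{BourgainSzarek88} proved that $R(\ell_\infty^n)=o(n)$.
They also showed that $\ell_1^n\oplus\ell_2^n$ and $\ell_\infty^n\oplus\ell_2^n$ are asymptotic centers.
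The upper exponent for the cube was lowered to $7/8$ by Szarek and Talagrand~\cite{SzarekTalagrand89}, to $5/6$ by Giannopoulos~\cite{Giannopoulos95}, and recently to $2/3$ by Friedland, Naor and Youssef~\cite{FNY26}.

The lower bounds for the cube come from random polytopes.
After Szarek's estimate $c\sqrt n\ln n$~\cite{Szarek90}, the exponents $5/9$ and $4/7$ were reached by Tikhomirov~\cite{Tikhomirov19} and Friedland~\cite{Friedland47}, and $5/8$ independently by Hmadi~\cite{Hmadi26} and Friedland~\cite{Friedland58}.
Friedland~\cite{Friedland23} then proved the left inequality in
$$ cn^{2/3}(\ln n)^{-5/6}\ls R(\ell_\infty^n)\ls Cn^{2/3}. $$
For the whole unconditional class these results leave the exponent between $2/3$ and $1$; no estimate $\Runc(n)=o(n)$ seems to have been recorded.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for every $n\gr2$.
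If $X$ and $Y$ are $n$ dimensional normed spaces and $X$ has a $1$-unconditional basis, then
\begin{equation}\label{eq:upper} \BM(X,Y)\ls Cn^{3/4}(\ln n)^2.\end{equation}
Moreover,
\begin{equation}\label{eq:both} cn^{3/4}(\ln n)^{-1/4}\ls R\bigl(\ell_1^{\lceil n/2\rceil}\oplus\ell_\infty^{\lfloor n/2\rfloor}\bigr)\ls\Runc(n)\ls Cn^{3/4}(\ln n)^2.\end{equation}
\end{theorem}

The lower bound is given by the following model.
Let $m=n^3$, let $\Gamma,\Gamma'$ be independent $n\times m$ matrices with independent $N(0,1/n)$ entries, and put $G=\Gamma(B_1^m)$ and $G'=\Gamma'(B_1^m)$.
Here $B_p^d$ is the unit ball of $\ell_p^d$.
Let $Y_n$ be the space whose unit ball is
\begin{equation}\label{eq:model} K_n:=\conv\Bigl(aG\cup\bigl(B_2^n\cap(aG')^\circ\bigr)\Bigr),\qquad a:=\frac13\Bigl(\frac n{\ln n}\Bigr)^{1/4},\end{equation}
where $^\circ$ denotes polarity.
One Gaussian polytope provides long vertices for $K_n$, and the other provides long vertices for its polar.

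\begin{theorem}\label{thm:factor}
There are absolute constants $c,C>0$ such that, for every $n\gr2$, the following holds with probability at least $1-C/n$.
For every integer $k$ with $n^{3/4}\ls k\ls n/2$ and all operators $T:\ell_1^k\oplus\ell_\infty^k\to Y_n$ and $S:Y_n\to\ell_1^k\oplus\ell_\infty^k$ such that $ST$ is the identity,
$$ \|S\|\,\|T\|\gr c\Bigl(\frac kn\Bigr)^{3/2}n^{3/4}(\ln n)^{-1/4}. $$
\end{theorem}

By the proportional Dvoretzky--Rogers factorization~\cite{BourgainSzarek88}, for $k\ls n/2$ the identities of $\ell_1^k$ and of $\ell_\infty^k$ factor separately through every $n$ dimensional space with constant $C\sqrt n$.
Theorem~\ref{thm:factor} shows that, for $k$ proportional to $n$, the two factorizations cannot in general be carried out together.
In contrast with the lower bound for the cube, this obstruction survives the addition of a Euclidean summand of proportional dimension.

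\begin{corollary}\label{cor:centers}
The direct sum of the asymptotic centers $\ell_1^n\oplus\ell_2^n$ and $\ell_\infty^n\oplus\ell_2^n$ has radius $n^{3/4+o(1)}$.
In particular, it is not an asymptotic center.
\end{corollary}

\noindent \textbf{Relation to earlier methods.}
The starting point is the use made in~\cite{Hmadi26} of simultaneous exterior product bounds, which are converted there into a containing ellipsoid.
The version of this conversion needed here, Lemma~\ref{lem:ellipsoid}, is known in discrepancy theory from the work of Matou\v sek, Nikolov and Talwar~\cite{MNT20}.
Maximization of a regularized determinant is the method of Friedland, Naor and Youssef~\cite{FNY26}.
Below, the regularization is a fixed Euclidean form, the number of vectors is free, and exchanges of arbitrarily many vectors are used.
Splitting a space along the axes of an ellipsoid and applying random rotations to the pieces goes back to Bourgain and Milman~\cite{BM86}.
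The lower bound follows Gluskin's method and, as in~\cite{Szarek90,Tikhomirov19,Hmadi26}, pays for a family of coefficient matrices with a tail which is exponential in the square of a dimension.

The upper bound is organized as follows.
In Lozanovskii's normalization of $X$, each coordinate has a weight $t_i=1/\|e_i\|_X$ between $n^{-1/2}$ and $n^{1/2}$; the two endpoints correspond to $\ell_\infty^n$ and $\ell_1^n$.
Ignore logarithms and suppose for simplicity that all weights equal $t\gr1$.
A block of coordinates can be sent to selected vectors of the unit ball of $Y$.
If the selection leaves $r$ dimensions unused, the cost is $n^{3/4}\sqrt{n/(rt)}$.
The unused dimensions can be matched with $r$ other coordinates by a random rotation, at the cost $n^{3/4}\sqrt{rt/n}$.
The two costs balance at $rt=n$, with the value $n^{3/4}$ for every $t$.
A third block accounts for the directions in which the unit ball of $Y$ has no long vectors.

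For the lower bound, a good factorization of $\ell_1^k$ through $Y_n$ must have its range close to a subspace spanned by sparse combinations of the vertices of $G$.
Dually, the functionals which define the $\ell_\infty^k$ summand must span a subspace close to one spanned by sparse combinations of the vertices of $G'$.
These functionals vanish on the first summand, and the independence of $G$ and $G'$ makes this too unlikely.

\medskip
\noindent \textbf{Organization of the paper.}
Section~2 normalizes the two spaces and reduces~\eqref{eq:upper} to a decomposition of the identity.
Section~3 estimates factorizations through coordinate subspaces.
Section~4 constructs the decomposition.
Section~5, which is independent of Sections~3 and~4, proves Theorem~\ref{thm:factor}.
In Section~6 the parameters are chosen and Theorem~\ref{thm:main} and Corollary~\ref{cor:centers} are deduced.

\section{Reduction and notation}

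The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, the standard basis is $(e_i)$, and $[p]=\{1,\ldots,p\}$.
The identity of $\R^p$ is $I_p$, the orthogonal projection onto a subspace $E$ is $P_E$, and the coordinate projection associated with $\sigma\subset[p]$ is $P_\sigma$.
For a matrix $A$, the symbols $A^*$, $\|A\|$, $\|A\|_{\mathrm{HS}}$ and $\|A\|_*$ stand for its transpose and its Euclidean operator, Hilbert--Schmidt and nuclear norms.
An operator between specified normed spaces carries the corresponding operator norm, which is also indicated by a subscript, as in $\|A\|_{Y\to2}$.
Further, $(x\otimes y)z=\langle z,y\rangle x$, and $\preceq$ is the positive semidefinite order.
The letter $g$ denotes a standard Gaussian vector, and $c,C$ denote positive absolute constants which may differ at each occurrence.
Put $L:=\ln n$.
Since the constants in the theorems can be adjusted, $n$ is assumed throughout to be larger than an absolute constant.

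Ellipsoids are centered at the origin and may be degenerate.
If two ellipsoids $\mathcal E_1,\mathcal E_2$ lie in a symmetric convex body $K$, then adding the squares of their support functions gives an ellipsoid $\mathcal E$ with
\begin{equation}\label{eq:join} \mathcal E_1\cup\mathcal E_2\subset\mathcal E\subset\sqrt2K\cap\spn(\mathcal E_1\cup\mathcal E_2).\end{equation}
For an operator $A$ on a space $Y$ with unit ball $K$, let $\gamma_2(A)$ be its norm of factorization through a Hilbert space.
Equivalently, $\gamma_2(A)$ is the least $b$ such that $AK\subset b\mathcal E$ for some ellipsoid $\mathcal E\subset K$, and this ellipsoid can be taken inside the range of $A$.
It is a norm, it is unchanged on passing to the adjoint, and John's theorem gives $\gamma_2(I_n)\ls\sqrt n$.

Let $X$ and $Y$ be as in Theorem~\ref{thm:main}.
Identify $X$ with $\R^n$ so that $(e_i)$ is $1$-unconditional, and write $X_J=\spn\{e_i:i\in J\}$.
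Lozanovskii's theorem~\cite{Lozanovskii69}, see also~\cite[Chapter~3]{Pisier89}, states that for every $J\subset[n]$ with $|J|=d\gr1$ there are positive numbers $\lambda_i$, $i\in J$, such that
\begin{equation}\label{eq:loz} \Bigl\|\sum_{i\in J}\lambda_ie_i\Bigr\|_X=\Bigl\|\sum_{i\in J}\frac{e_i}{d\lambda_i}\Bigr\|_{X^*}=1.\end{equation}
Apply this with $J=[n]$ and rescale the basis, so that
\begin{equation}\label{eq:Xposition} \Bigl\|\sum_{i=1}^ne_i\Bigr\|_X=\Bigl\|\sum_{i=1}^ne_i\Bigr\|_{X^*}=\sqrt n.\end{equation}
The weights $t_i:=\|e_i\|_{X^*}=1/\|e_i\|_X$ then satisfy $n^{-1/2}\ls t_i\ls n^{1/2}$.

By the theorem of Figiel and Tomczak-Jaegermann on the $\ell$-position, together with Pisier's estimate of the $K$-convexity constant~\cite[Chapters~2 and~3]{Pisier89}, $Y$ can be identified with $\R^n$ so that
\begin{equation}\label{eq:Yposition} \Ee\|g\|_Y\ls C\sqrt{nL},\qquad \Ee\|g\|_{Y^*}\ls C\sqrt{nL}.\end{equation}
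Its unit ball is denoted by $K$.
Passing from $(X,Y)$ to $(X^*,Y^*)$ preserves~\eqref{eq:Xposition}, \eqref{eq:Yposition} and the Banach--Mazur distance, and replaces $t_i$ by $1/t_i$.

This symmetry gives one further normalization.
Take an ellipsoid with $\mathcal E_0\subset K\subset\sqrt n\,\mathcal E_0$ and let $F$ be the span of its semiaxes of length at least $n^{-1/4}$.
Then $\|y\|_Y\ls n^{1/4}|y|$ on $F$ and $\|y\|_{Y^*}\ls n^{1/4}|y|$ on $F^\perp$.
At least one of the inequalities $|\{i:t_i<1\}|\ls\dim F$ and $|\{i:t_i>1\}|\ls\dim F^\perp$ holds.
After passing to the duals if necessary, there is therefore a subspace $F$ with
\begin{equation}\label{eq:F} n^{-1/4}B_2^n\cap F\subset K,\qquad \dim F\gr|\{i:t_i<1\}|.\end{equation}
This last assumption is used only in Section~6.

For an operator $A$ on $Y$ and $J\subset[n]$ define
$$ \phi_J(A):=\inf\{\|T\|_{X_J\to Y}\|S\|_{Y\to X_J}:\ A=TS\}, $$
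with $\phi_\emptyset(0)=0$.
Suppose that $I_n=A_1+A_2+A_3$ and that $J_1,J_2,J_3$ partition $[n]$.
Choose factorizations $A_j=T_jS_j$ through $X_{J_j}$ with $\|T_j\|\ls1$, and put $T=\sum_jT_jP_{J_j}$ and $S=\sum_jS_j$.
Then $TS=I_n$ and, by unconditionality, $\|T\|\ls3$.
As the dimensions of $X$ and $Y$ are equal, $S=T^{-1}$.
Hence
\begin{equation}\label{eq:glue} \BM(X,Y)\ls3\bigl(\phi_{J_1}(A_1)+\phi_{J_2}(A_2)+\phi_{J_3}(A_3)\bigr).\end{equation}

Two probabilistic inequalities will be needed.
The first is Chevet's inequality for the orthogonal group; see~\cite{BG81} and~\cite[Section~43]{Tomczak89}.
If $q:Y\to\ell_2^d$ and $v:\ell_2^d\to X$ are operators and $O$ is Haar distributed on $O(d)$, then
\begin{equation}\label{eq:chevet} \Ee\|vOq\|_{Y\to X}\ls\frac C{\sqrt d}\bigl(\|q\|_{Y\to2}\,\Ee\|vg\|_X+\|v\|_{2\to X}\,\Ee\|q^*g\|_{Y^*}\bigr).\end{equation}
The second is a consequence of the matrix Chernoff inequality for sampling without replacement~\cite[Theorem~2.2]{Tropp11}.
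Let $z_1,\ldots,z_p$ belong to a Euclidean space of dimension at most $p$, with $|z_i|^2\ls b$ and $\|\sum_iz_i\otimes z_i\|\ls2$.
Let $\sigma$ be a uniformly chosen subset of $[p]$ of cardinality $\theta p$ and put $Z_\sigma=\sum_{i\in\sigma}z_i\otimes z_i$.
Then
\begin{equation}\label{eq:chernoffup} \Pp\{\|Z_\sigma\|>12\theta\}\ls pe^{-c\theta/b}.\end{equation}
If $\sum_iz_i\otimes z_i$ is the identity of that space, then also
\begin{equation}\label{eq:chernofflow} \Pp\{\lambda_{\min}(Z_\sigma)<\theta/2\}\ls pe^{-c\theta/b}.\end{equation}

\section{The coordinate block estimate}

Throughout this section $J\subset[n]$ is nonempty, $d=|J|$, and $t_{\min}$ and $t_{\max}$ are the smallest and the largest weight on $J$.
The next lemma combines the normalization of the block with that of the whole space.

\begin{lemma}\label{lem:diagonal}
There is an invertible diagonal operator $u:X_J\to\R^J$ such that
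$$ \|u\|_{X\to2}\ls1,\qquad \|u^{-1}\|_{2\to X}\ls\sqrt d,\qquad
\|u\|_{X\to1}\ls\frac{n^{1/4}}{\sqrt{t_{\min}}},\qquad \|u^{-1}\|_{\infty\to X}\ls n^{1/4}\sqrt{d\,t_{\max}}. $$
\end{lemma}

\begin{proof}
Take $\lambda_i$ from~\eqref{eq:loz} and let the diagonal entries be $u_i=(d\lambda_it_i)^{-1/2}$.
Let $x,f$ be supported on $J$, with $\|x\|_X\ls1$ and $\|f\|_{X^*}\ls1$.
Then $|x_i|\ls t_i$ and $|f_i|\ls1/t_i$, and consequently
$$ |ux|^2\ls\sum_{i\in J}\frac{|x_i|}{d\lambda_i}\ls1,\qquad |u^{-1}f|^2\ls d\sum_{i\in J}\lambda_i|f_i|\ls d. $$
This proves the first estimate and, by duality, the second.

For $s>0$ one has $2\sqrt s\ls n^{1/4}s+n^{-1/4}$.
Unconditionality, \eqref{eq:loz} and~\eqref{eq:Xposition} therefore give
$$ \Bigl\|\sum_{i\in J}\lambda_i^{1/2}e_i\Bigr\|_X\ls n^{1/4},\qquad \Bigl\|\sum_{i\in J}(d\lambda_i)^{-1/2}e_i\Bigr\|_{X^*}\ls n^{1/4}. $$
The last two estimates follow, since $\|u\|_{X\to1}=\|\sum_iu_ie_i\|_{X^*}$ and $\|u^{-1}\|_{\infty\to X}=\|\sum_iu_i^{-1}e_i\|_X$.
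\end{proof}

The lemma gives three ways of factoring an operator through $X_J$.

\begin{proposition}\label{prop:block}
Let $A$ be an operator on $Y$ with $\rank A\ls d$.
Then
\begin{align}
\phi_J(A)&\ls C\sqrt L\,\bigl(n^{1/4}t_{\max}^{1/2}\,\gamma_2(A)+\sqrt n\,\|A\|_{2\to Y}\bigr),\label{eq:small}\\
\phi_J(A)&\ls C\sqrt L\,\bigl(n^{1/4}t_{\min}^{-1/2}\,\gamma_2(A)+\sqrt n\,\|A\|_{Y\to2}\bigr).\label{eq:large}
\end{align}
If $A=W\xi$, where $\xi:Y\to\R^d$ and the $d$ columns of $W$ belong to $K$, then
\begin{equation}\label{eq:aligned} \phi_J(A)\ls n^{1/4}t_{\min}^{-1/2}\sqrt d\,\|\xi\|_{Y\to2}.\end{equation}
\end{proposition}

\begin{proof}
Identify $\R^J$ with $\R^d$ and let $u$ be given by Lemma~\ref{lem:diagonal}.
Since $\|W\|_{1\to Y}\ls1$, the factorization $A=(Wu)(u^{-1}\xi)$ proves~\eqref{eq:aligned}.

For~\eqref{eq:small}, assume $A\ne0$.
Choose an ellipsoid $\mathcal E_1\subset K$ in the range of $A$ with $AK\subset\gamma_2(A)\mathcal E_1$, and put $\mathcal E_2=\|A\|_{2\to Y}^{-1}AB_2^n\subset K$.
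The ellipsoid $\mathcal E$ in~\eqref{eq:join} has dimension at most $d$, so $\mathcal E=UB_2^d$ for some $U:\R^d\to\R^n$.
Put $q=U^+A$, where $U^+$ is the Moore--Penrose inverse.
Then
$$ A=Uq,\qquad \|U\|_{2\to Y}\ls\sqrt2,\qquad \|q\|_{Y\to2}\ls\gamma_2(A),\qquad \|q\|_{2\to2}\ls\|A\|_{2\to Y}. $$
For every $O\in O(d)$ one has $A=(UO^*u)(u^{-1}Oq)$, and the first factor has norm at most $\sqrt2$ from $X_J$ to $Y$.
By Lemma~\ref{lem:diagonal} and~\eqref{eq:Yposition},
$$ \Ee\|u^{-1}g\|_X\ls C\sqrt L\,n^{1/4}\sqrt{d\,t_{\max}},\qquad \Ee\|q^*g\|_{Y^*}\ls C\sqrt{nL}\,\|q\|_{2\to2}. $$
The second inequality uses that the covariance of $q^*g$ is at most $\|q\|_{2\to2}^2I_n$.
Insert these bounds and $\|u^{-1}\|_{2\to X}\ls\sqrt d$ in~\eqref{eq:chevet}.
The factors $\sqrt d$ cancel, and a suitable $O$ gives~\eqref{eq:small}.

Finally, \eqref{eq:large} is~\eqref{eq:small} for the operator $A^*$ and the spaces $X^*,Y^*$.
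\end{proof}

\section{Exterior products and the decomposition of the identity}

The first lemma turns a bound on all minors into a containing ellipsoid which is narrow in every coordinate direction.
It is a form of the comparison between the determinant bound and the factorization norm in~\cite{MNT20}.
A short proof by successive selection is included.

\begin{lemma}\label{lem:ellipsoid}
Let $Z\subset\R^p$ be nonempty and compact.
Suppose that all minors, of all orders, of all matrices with columns in $Z$ have absolute value at most one.
Then there is a positive semidefinite matrix $\Sigma$ such that
$$ Z\subset\Sigma^{1/2}B_2^p,\qquad \max_i\Sigma_{ii}\ls3(1+\log_2p)^2. $$
\end{lemma}

\begin{proof}
Put $\ell=1+\lfloor\log_2p\rfloor$.
Call $\Sigma$ admissible if $z\otimes z\preceq\Sigma$ for all $z\in Z$.
This is equivalent to the required inclusion, and the admissible matrices form a convex set.

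Fix positive numbers $w_1,\ldots,w_p$ with sum one and let $\Omega$ be the diagonal matrix with entries $\sqrt{w_i}$.
For $z_1,\ldots,z_j\in\Omega Z$, the Cauchy--Binet formula bounds the squared volume of the parallelepiped they span by
$$ \|z_1\wedge\cdots\wedge z_j\|^2\ls\sum_{|\sigma|=j}\prod_{i\in\sigma}w_i\ls\frac1{j!}. $$
Select $z_1,z_2,\ldots\in\Omega Z$ so that each has the largest possible distance $h_j$ from the span of its predecessors.
These distances do not increase.
Hence $h_j^{2j}\ls1/j!$, and $h_j^2\ls e/j$.
Orthonormalization, followed by completion if necessary, gives an orthonormal basis $v_1,\ldots,v_p$ such that
$$ \sum_{i\gr j}\langle z,v_i\rangle^2\ls\frac ej\qquad(z\in\Omega Z,\ 1\ls j\ls p). $$
For $0\ls s<\ell$ let $\Pi_s$ be the orthogonal projection onto the span of the $v_i$ with $2^s\ls i<2^{s+1}$.
By the Cauchy--Schwarz inequality, every $z\in\Omega Z$ satisfies
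$$ z\otimes z\preceq\ell\sum_s\Pi_sz\otimes\Pi_sz\preceq e\ell\sum_s2^{-s}\Pi_s. $$
The last matrix has trace at most $e\ell^2$.
Multiplying it on both sides by $\Omega^{-1}$ gives an admissible $\Sigma$ with $\sum_iw_i\Sigma_{ii}\ls e\ell^2$.

Suppose that no admissible matrix has all its diagonal entries below $3\ell^2$.
Separation of convex sets then gives a probability vector $w$ such that $\sum_iw_i\Sigma_{ii}\gr3\ell^2$ for every admissible $\Sigma$.
For small $\varepsilon>0$, the preceding construction with the positive weights $(1-\varepsilon)w_i+\varepsilon/p$ contradicts this, because $e<3$.
\end{proof}

The following proposition is the main step of the upper bound.
It concerns only the space $Y$.
The three dimensions $d$, $k-d$ and $n-k$ in its statement add up to exactly $n$, and $d$ can be chosen after $k$ is known.

\begin{proposition}\label{prop:decomp}
There are absolute constants $C_0\gr4$ and $C$ with the following property.
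For every $0<\delta\ls1/4$ there is a subspace $E\subset\R^n$, of some dimension $0\ls k\ls n$, such that
\begin{equation}\label{eq:E} \gamma_2(P_E)\ls C\sqrt{k/\delta},\qquad \|P_E\|_{2\to Y}\ls Cn^{-1/4}\sqrt{k/\delta},\qquad \|P_{E^\perp}\|_{Y\to2}\ls Cn^{1/4}.\end{equation}
Moreover, if $k\gr1$, then for every integer $d$ with $C_0\delta L^3k\ls d\ls k$ there is a decomposition $I_n=A_1+A_2+A_3$ for which
\begin{enumerate}
\item[\rm(i)] $\rank A_1\ls d$, \ $\gamma_2(A_1)\ls Cd/\sqrt{k\delta}$ \ and \ $\|A_1\|_{2\to Y}\ls Cn^{-1/4}d/\sqrt{k\delta}$;
\item[\rm(ii)] $A_2=W_2\xi_2$, where $W_2$ has $k-d$ columns, all in $K$, and $\|\xi_2\|_{Y\to2}\ls C/\sqrt\delta$;
\item[\rm(iii)] $\rank A_3\ls n-k$, \ $\gamma_2(A_3)\ls\sqrt n+C\sqrt{k/\delta}$ \ and \ $\|A_3\|_{Y\to2}\ls Cn^{1/4}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\mu=\sqrt\delta\,n^{1/4}$.
Among all integers $p\gr0$ and all $n\times p$ matrices $W$ with columns in $K$, choose a pair which maximizes
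$$ \delta^p\det M,\qquad M:=\mu^2I_n+WW^*. $$
The maximum exists because $K$ is compact and the determinant grows at most polynomially in $p$.
Adding a column $y\in K$ multiplies the determinant by $1+\langle M^{-1}y,y\rangle$.
Therefore
\begin{equation}\label{eq:add} \|M^{-1/2}\|_{Y\to2}\ls\delta^{-1/2}.\end{equation}
If $p=0$, this proves the proposition with $E=\{0\}$.
Assume $p\gr1$ and put
$$ \eta:=W^*M^{-1},\qquad D:=I_p-W^*M^{-1}W=\mu^2(\mu^2I_p+W^*W)^{-1}. $$
Deleting the $i$th column multiplies the determinant by $D_{ii}$.
Thus
\begin{equation}\label{eq:delete} 0\preceq D\preceq I_p,\qquad D_{ii}\ls\delta\quad(1\ls i\ls p).\end{equation}

Next, several columns are exchanged at once.
Let $\sigma\subset[p]$ and let $W'$ be obtained by replacing the submatrix $W_\sigma$ of columns indexed by $\sigma$ by a matrix $Z$ with columns in $K$.
The Cauchy--Binet formula and the Cauchy--Schwarz inequality, applied to $[W'\ \ \mu I_n]$ and $[W\ \ \mu I_n]$, give
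$$ |\det(\mu^2I_n+W'W^*)|^2\ls\det(\mu^2I_n+W'W'^*)\det M\ls(\det M)^2. $$
Since $\mu^2I_n+W'W^*=M+(Z-W_\sigma)W_\sigma^*$, this means that
$$ \bigl|\det\bigl(D_{\sigma\sigma}+W_\sigma^*M^{-1}Z\bigr)\bigr|\ls1, $$
where $D_{\sigma\sigma}$ is the principal submatrix indexed by $\sigma$.
Multiply the columns of $Z$ by independent signs, multiply the determinant by the product of these signs, and take the expectation.
By multilinearity the result is $\det(W_\sigma^*M^{-1}Z)$, which therefore has absolute value at most one.
Hence the set $\eta K$ satisfies the hypothesis of Lemma~\ref{lem:ellipsoid}.

Write a singular value decomposition $W=\sum_js_j\,u_j\otimes v_j$ and define
$$ E:=\spn\{u_j:s_j>\mu\},\qquad N:=\{v_j:s_j>\mu\}^\perp\subset\R^p,\qquad \xi:=\sum_{s_j>\mu}s_j^{-1}v_j\otimes u_j. $$
Put $k=\dim E$ and $\nu=\dim N=p-k$.
Directly from the definitions,
\begin{equation}\label{eq:spectral} W\xi=P_E,\qquad WN\subset E^\perp,\qquad \|WP_N\|\ls\mu,\qquad P_N\preceq2D,\qquad \xi\xi^*\preceq2\mu^{-2}D.\end{equation}
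Taking traces in the fourth relation gives $\nu\ls2\delta p\ls p/2$.
Consequently
\begin{equation}\label{eq:dims} k\ls p\ls2k\ls2n,\qquad \nu\ls4\delta k.\end{equation}

Lemma~\ref{lem:ellipsoid} now gives $\eta K\subset\Sigma^{1/2}B_2^p$ with $\Sigma_{ii}\ls CL^2$.
Also $\eta K\subset\delta^{-1/2}B_2^p$, by~\eqref{eq:add} and $\|W^*M^{-1/2}\|\ls1$.
Let $\Sigma_1$ be obtained from $\Sigma$ by lowering to $1/\delta$ every eigenvalue which exceeds $1/\delta$.
The two inclusions imply $\eta K\subset\sqrt2\,\Sigma_1^{1/2}B_2^p$.
The nonzero singular values of $D^{-1/2}(\xi-\eta)M^{1/2}$ are the numbers $\min\{s_j/\mu,\mu/s_j\}$ with $s_j>0$, so this matrix is a contraction.
By~\eqref{eq:add}, $(\xi-\eta)K\subset\delta^{-1/2}D^{1/2}B_2^p$.
In view of~\eqref{eq:delete} and~\eqref{eq:spectral}, the matrix $H:=D+\delta\Sigma_1$ therefore satisfies
\begin{equation}\label{eq:H} \|H\|\ls2,\qquad H_{ii}\ls C\delta L^2,\qquad \xi K\subset\frac3{\sqrt\delta}H^{1/2}B_2^p,\qquad \xi B_2^n\subset\frac{\sqrt2}\mu H^{1/2}B_2^p.\end{equation}
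Since $P_E=W\xi$ and $\|W\|_{2\to Y}\ls\sqrt p$, the first two estimates in~\eqref{eq:E} follow.
The third follows from~\eqref{eq:add} and $P_{E^\perp}\preceq2\mu^2M^{-1}$.

It remains to remove the $\nu$ redundant dimensions.
Let $d$ be as in the statement and put $\theta=(d+\nu)/p$.
By~\eqref{eq:dims} and $C_0\gr4$ one has $\nu\ls d$, and
$$ \tfrac12C_0\delta L^3\ls\theta\ls\min\{1,2d/k\}. $$
Apply~\eqref{eq:chernoffup} to the vectors $H^{1/2}e_i$, whose squared lengths are at most $C\delta L^2$.
If $\nu\gr1$, apply~\eqref{eq:chernofflow} in the space $N$ to the vectors $P_Ne_i$, whose squared lengths are at most $2\delta$.
The total probability of failure is at most $4n\exp(-cC_0L)$, which is less than one when $C_0$ is large.
Thus there is $\sigma\subset[p]$ with $|\sigma|=d+\nu$ such that
$$ \|P_\sigma H^{1/2}\|^2\ls12\theta,\qquad |P_\sigma v|^2\gr\frac\theta2|v|^2\quad(v\in N). $$
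By~\eqref{eq:H},
\begin{equation}\label{eq:sampled} \|P_\sigma\xi\|_{Y\to2}\ls C\sqrt{\theta/\delta},\qquad \|P_\sigma\xi\|_{2\to2}\ls Cn^{-1/4}\sqrt{\theta/\delta}.\end{equation}
Let $\Pi$ be the orthogonal projection of $\R^p$ onto the $\nu$ dimensional space $P_\sigma N$, and define $V:\R^p\to N$ by $P_\sigma V=\Pi$.
Then $V=VP_\sigma$ and $\|V\|\ls\sqrt{2/\theta}$.
The factors involving $\theta$ cancel in the product, and
\begin{equation}\label{eq:correction} \|V\xi\|_{Y\to2}\ls C/\sqrt\delta.\end{equation}
Set
$$ A_1:=WP_\sigma(\xi-V\xi),\qquad A_2:=WP_{[p]\setminus\sigma}(\xi-V\xi),\qquad A_3:=P_{E^\perp}+WV\xi. $$
Their sum is $W\xi+P_{E^\perp}=I_n$.

One has $A_1=WP_\sigma(P_\sigma-\Pi)P_\sigma\xi$, where $P_\sigma-\Pi$ is an orthogonal projection of rank $d$.
Since $\|WP_\sigma\|_{2\to Y}\ls\sqrt{2d}$ and $\theta\ls2d/k$, \eqref{eq:sampled} gives~(i).
The complement of $\sigma$ has $k-d$ elements, so~(ii) follows from~\eqref{eq:H} and~\eqref{eq:correction}.
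By~\eqref{eq:spectral} the range of $A_3$ is contained in $E^\perp$, and
$$ \|A_3\|_{Y\to2}\ls\|P_{E^\perp}\|_{Y\to2}+\mu\|V\xi\|_{Y\to2}\ls Cn^{1/4}. $$
Finally $A_3=I_n-W(\xi-V\xi)$, whence $\gamma_2(A_3)\ls\sqrt n+C\sqrt{p/\delta}$.
This proves~(iii).
\end{proof}

\section{Two Gaussian polytopes and the orthogonality estimate}

The probabilistic input of the lower bound is the following estimate for the principal angles between two random subspaces.

\begin{lemma}\label{lem:angles}
Let $1\ls k\ls n$ and let $E,E'$ be independent uniformly distributed $k$ dimensional subspaces of $\R^n$.
Then
$$ \Pp\bigl\{\|P_EP_{E'}\|_*<ck^{3/2}n^{-1/2}\bigr\}\ls Ce^{-ck^2}. $$
\end{lemma}

\begin{proof}
Condition on $E$ and realize $E'$ as the range of a standard $n\times k$ Gaussian matrix $Z$.
In an orthonormal basis of $E$, $P_EZ$ is a standard $k\times k$ Gaussian matrix.
With probability greater than $1/2$ one has $\|Z\|\ls C\sqrt n$, $\|P_EZ\|\ls C\sqrt k$ and $\|P_EZ\|_{\mathrm{HS}}\gr ck$.
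On this event
$$ ck^{3/2}\ls\frac{\|P_EZ\|_{\mathrm{HS}}^2}{\|P_EZ\|}\ls\|P_EZ\|_*\ls C\sqrt n\,\|P_EP_{E'}\|_*. $$
Thus a median of $\|P_EP_{E'}\|_*$ is at least $ck^{3/2}n^{-1/2}$.
The same random variable has the distribution of $\|P_EOP_E\|_*$, where $O$ is Haar distributed on $SO(n)$.
This function of $O$ is $\sqrt k$-Lipschitz for the Hilbert--Schmidt metric.
By concentration on $SO(n)$~\cite{MS86}, its probability of deviating from the median by more than $u$ is at most $C\exp(-cnu^2/k)$.
Take $u$ equal to half of the lower bound for the median.
\end{proof}

Let $m,\Gamma,\Gamma',a$ be as in~\eqref{eq:model} and denote the columns of $\Gamma$ and $\Gamma'$ by $g_l$ and $g_l'$.

\begin{lemma}\label{lem:event}
With probability at least $1-C/n$, the estimates
\begin{equation}\label{eq:event} \max_l|g_l|\ls2,\qquad \frac1m\sum_{l=1}^m|\langle f,g_l\rangle|\gr\frac{|f|}{2\sqrt n}\quad(f\in\R^n)\end{equation}
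hold for both $(g_l)$ and $(g_l')$, and
\begin{equation}\label{eq:sandwich} aG\subset K_n\subset aG+B_2^n,\qquad aG'\subset K_n^\circ\subset aG'+B_2^n.\end{equation}
\end{lemma}

\begin{proof}
The first estimate in~\eqref{eq:event} fails with probability at most $me^{-cn}$.
Symmetrization and the contraction principle give
$$ \Ee\sup_{|f|=1}\Bigl|\frac1m\sum_{l=1}^m|\langle f,g_l\rangle|-\sqrt{\frac2{\pi n}}\Bigr|\ls\frac4m\,\Ee\Bigl|\sum_{l=1}^mg_l\Bigr|\ls\frac4{\sqrt m}=\frac4{n\sqrt n}. $$
By Markov's inequality the second estimate fails with probability at most $16/n$.

Conditionally on $g_l$ with $|g_l|\ls2$, the probability that $|\langle g_l,g_j'\rangle|>a^{-2}=9\sqrt{L/n}$ is at most $2n^{-81/8}$.
A union bound over the $n^6$ pairs shows that $aG'\subset(aG)^\circ$ outside an event of probability $C/n$.
The first pair of inclusions in~\eqref{eq:sandwich} is immediate from~\eqref{eq:model}.
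The second pair follows from $K_n^\circ=(aG)^\circ\cap\conv(B_2^n\cup aG')$.
\end{proof}

Put $s=\lceil a^2\rceil\ls\sqrt n$.
Consider the $m\times k$ matrices in which every column is an average of $s$ elements of $\{0,\pm e_1,\ldots,\pm e_m\}$, with repetitions allowed.
For each of them fix a $k$ dimensional subspace of $\R^m$ containing its range.
This defines a deterministic family $\mathcal V_k$ of subspaces with
\begin{equation}\label{eq:count} \ln|\mathcal V_k|\ls sk\ln(2m+1)\ls Ck\sqrt n\,L.\end{equation}
For $k\ls n$, the matrices $\Gamma$ and $\Gamma'$ are almost surely injective on all these subspaces; this is assumed below.

\begin{lemma}\label{lem:sparse}
Suppose that~\eqref{eq:event} holds and let $Q$ be a set with $aG\subset Q\subset aG+B_2^n$.
Let $x_1,\ldots,x_k\in Q$ and $f_1,\ldots,f_k\in\R^n$ be biorthogonal, and suppose that $\sum_i|\langle f_i,y\rangle|\ls\rho$ for every $y\in Q$.
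If $E_0=\spn\{x_1,\ldots,x_k\}$, then there is $V\in\mathcal V_k$ such that
$$ \|P_{\Gamma V}-P_{E_0}\|_*\ls\frac{12\rho\sqrt n}a. $$
\end{lemma}

\begin{proof}
Take $y=ag_l$ in the hypothesis and average over $l$.
By~\eqref{eq:event}, $\sum_i|f_i|\ls2\rho\sqrt n/a$.

Maurey's empirical method~\cite{Pisier81} is applied next.
A point of $aG$ is the expectation of a random vector with values in $\{0,\pm ag_1,\ldots,\pm ag_m\}$.
The average of $s$ independent copies has mean square error at most $4a^2/s\ls4$.
Every $x_i$ is therefore within distance $3$ of such an average.
Hence there is $V\in\mathcal V_k$ such that $E=\Gamma V$ satisfies $|P_{E^\perp}x_i|\ls3$ for all $i$.

Biorthogonality gives $P_{E_0}=\sum_ix_i\otimes P_{E_0}f_i$, and so $\|P_{E^\perp}P_{E_0}\|_*\ls3\sum_i|f_i|$.
Since $\dim E=\dim E_0$, the operators $P_{E^\perp}P_{E_0}$ and $P_EP_{E_0^\perp}$ have the same nonzero singular values, namely the nonzero sines of the principal angles.
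Their difference is $P_{E_0}-P_E$, and the estimate follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
For fixed $V,V'\in\mathcal V_k$, the subspaces $\Gamma V$ and $\Gamma'V'$ are independent and uniformly distributed.
If $k\gr n^{3/4}$, the right hand side of~\eqref{eq:count} is $o(k^2)$, uniformly in $k$.
By Lemma~\ref{lem:angles} and a union bound, with probability at least $1-C\exp(-cn^{3/2})$,
\begin{equation}\label{eq:allangles} \|P_{\Gamma V}P_{\Gamma'V'}\|_*\gr ck^{3/2}n^{-1/2}\end{equation}
for all $n^{3/4}\ls k\ls n/2$ and all $V,V'\in\mathcal V_k$.
Fix a realization for which this and the conclusion of Lemma~\ref{lem:event} hold.

Let $S,T$ be as in the theorem, scaled so that $\|T\|=1$ and $\|S\|=\rho$.
Let $T_1,T_2$ be the restrictions of $T$ to $\ell_1^k$ and $\ell_\infty^k$, and let $S_1,S_2$ be the two components of $S$.
Put
$$ x_i=T_1e_i,\qquad f_i=S_1^*e_i,\qquad x_i'=\rho^{-1}S_2^*e_i,\qquad f_i'=\rho T_2e_i. $$
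The system $(x_i,f_i)$ satisfies the hypotheses of Lemma~\ref{lem:sparse} with $Q=K_n$.
The system $(x_i',f_i')$ satisfies them with $Q=K_n^\circ$ and with $\Gamma'$ in place of $\Gamma$.
Let $E_0,E_0'$ be the spans of $(x_i)$ and $(x_i')$, and let $E=\Gamma V$ and $E'=\Gamma'V'$ be the subspaces provided by the lemma.

Since $S_2T_1=0$, the subspaces $E_0$ and $E_0'$ are orthogonal.
Hence
$$ P_EP_{E'}=(P_E-P_{E_0})P_{E'}+P_{E_0}(P_{E'}-P_{E_0'}), $$
and the nuclear norm of this operator is at most $24\rho\sqrt n/a$.
Comparison with~\eqref{eq:allangles} gives $\rho\gr cak^{3/2}/n$, which is the asserted bound.
\end{proof}

\section{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Normalize $X$ and $Y$ as in Section~2, including~\eqref{eq:F}, and order the coordinates so that $t_1\ls\cdots\ls t_n$.
Choose
\begin{equation}\label{eq:parameters} r:=\max\{i\in[n]:it_i\ls n\},\qquad \delta:=\frac r{C_0nL^3},\qquad \Delta:=\sqrt{r/\delta}=\sqrt{C_0nL^3}.\end{equation}
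Since $t_i\ls\sqrt n$ for all $i$, one has $r\gr\lfloor\sqrt n\rfloor\gr\sqrt n/2$.
Also $\delta\ls1/4$.
Let $E$ and $k$ be given by Proposition~\ref{prop:decomp} and put
$$ \tau:=\max\Bigl\{1,\frac k{2r}\Bigr\},\qquad d_1:=|\{i:t_i<\tau\}|. $$
If $r<n$, then $t_{r+1}>n/(r+1)\gr\tau$.
Thus $d_1\ls r$ in all cases.
By~\eqref{eq:glue}, the estimate~\eqref{eq:upper} will follow from a decomposition of $I_n$ and a partition of $[n]$ with
\begin{equation}\label{eq:goal} \phi_{J_j}(A_j)\ls C\sqrt L\,n^{1/4}\Delta\qquad(j=1,2,3).\end{equation}

Suppose first that $k>d_1$.
Put $d_0=\lceil kr/n\rceil$ and $d=\max\{d_0,d_1\}$.
Then $1\ls d\ls\min\{k,r\}$ and $d\gr C_0\delta L^3k$.
Take the decomposition of Proposition~\ref{prop:decomp} and the partition
$$ J_1=[d],\qquad J_2=[k]\setminus[d],\qquad J_3=[n]\setminus[k]. $$
If a block is empty, the corresponding operator is zero.
The choice of $d$ ensures that
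\begin{equation}\label{eq:balance} \frac{d^2}k\max\{1,t_d\}\ls4r.\end{equation}
Indeed, if $d=d_1$, the left hand side is at most $\min\{k,r\}^2\tau/k\ls r$.
If $d=d_0\gr2$, then $d\ls2kr/n$ and $\max\{1,t_d\}\ls n/r$, so it is at most $4kr/n\ls4r$.
If $d=1$, it is at most $\sqrt n\ls2r$.

By~\eqref{eq:small}, part~(i) of Proposition~\ref{prop:decomp} and~\eqref{eq:balance},
$$ \phi_{J_1}(A_1)\ls C\sqrt L\,n^{1/4}\bigl(\sqrt{t_d}+1\bigr)\frac d{\sqrt{k\delta}}\ls C\sqrt L\,n^{1/4}\Delta. $$
On $J_2\cup J_3$ all weights are at least $\tau$, and $k/\tau\ls2r$.
Hence~\eqref{eq:aligned} and part~(ii) give
$$ \phi_{J_2}(A_2)\ls Cn^{1/4}\sqrt{\frac k{\tau\delta}}\ls Cn^{1/4}\Delta, $$
while~\eqref{eq:large} and part~(iii) give
$$ \phi_{J_3}(A_3)\ls C\sqrt L\Bigl(n^{1/4}\tau^{-1/2}\bigl(\sqrt n+\sqrt{k/\delta}\bigr)+n^{3/4}\Bigr)\ls C\sqrt L\,n^{1/4}\Delta. $$
This is~\eqref{eq:goal}.

Suppose now that $k\ls d_1$.
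Then $k\ls r$, so $\tau=1$ and $d_1=|\{i:t_i<1\}|$.
In this case $E$ is enlarged to dimension $d_1$.
By~\eqref{eq:E} and John's theorem, $\gamma_2(P_{E^\perp})\ls C\Delta$.
Thus there is an ellipsoid $\mathcal E_1\subset K\cap E^\perp$ with $P_{E^\perp}K\subset C\Delta\mathcal E_1$.
By~\eqref{eq:F}, the ball $\mathcal E_2=n^{-1/4}B_2^n\cap F\cap E^\perp$ lies in $K$ and has dimension at least $d_1-k$.
The ellipsoid $\mathcal E\subset\sqrt2K\cap E^\perp$ given by~\eqref{eq:join} therefore has at least $d_1-k$ principal semiaxes of length at least $n^{-1/4}$.
Let $E'$ be the span of exactly $d_1-k$ of them.
Since $P_{E'}\mathcal E\subset\mathcal E$ and $P_{E'}=P_{E'}P_{E^\perp}$,
$$ \gamma_2(P_{E'})\ls C\Delta,\qquad \|P_{E'}\|_{2\to Y}\ls\sqrt2\,n^{1/4}. $$
Put $A_1=P_E+P_{E'}$, $A_2=0$ and $A_3=I_n-A_1$.
The operators $A_1$ and $A_3$ are orthogonal projections of ranks $d_1$ and $n-d_1$, and $A_3=A_3P_{E^\perp}$.
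By~\eqref{eq:E},
$$ \gamma_2(A_1)+\gamma_2(A_3)\ls C\Delta,\qquad \|A_1\|_{2\to Y}\ls Cn^{-1/4}\Delta,\qquad \|A_3\|_{Y\to2}\ls Cn^{1/4}. $$
Take $J_1=\{i:t_i<1\}$, $J_2=\emptyset$ and $J_3=\{i:t_i\gr1\}$.
Then~\eqref{eq:small} for $A_1$ and~\eqref{eq:large} for $A_3$ give~\eqref{eq:goal}.
This proves~\eqref{eq:upper}.

The space $X=\ell_1^{\lceil n/2\rceil}\oplus\ell_\infty^{\lfloor n/2\rfloor}$ has a $1$-unconditional basis, so only the first inequality in~\eqref{eq:both} remains.
For $k=\lfloor n/2\rfloor$, the space $\ell_1^k\oplus\ell_\infty^k$ is $1$-complemented in $X$.
Its identity consequently factors through $Y_n$ with constant at most $\BM(X,Y_n)$.
Theorem~\ref{thm:factor} gives $\BM(X,Y_n)\gr cn^{3/4}L^{-1/4}$ with probability at least $1-C/n$, which is positive for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:centers}]
The two summands are asymptotic centers by~\cite{BourgainSzarek88}.
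Their sum has dimension $4n$, has a $1$-unconditional basis and contains $\ell_1^n\oplus\ell_\infty^n$ as a $1$-complemented subspace.
Apply~\eqref{eq:upper} in dimension $4n$, and Theorem~\ref{thm:factor} to $Y_{4n}$ with $k=n$.
\end{proof}

Theorem~\ref{thm:main} determines the polynomial exponent of $\Runc(n)$, but not its logarithmic factor.
The example in the lower bound uses coordinates of two different types, with weights at the two ends of the admissible range.
It therefore does not settle the corresponding problem for spaces with a $1$-symmetric basis.
For that class the exponent is at least $2/3$ by~\cite{Friedland23} and at most $3/4$ by Theorem~\ref{thm:main}.

\bigskip

\footnotesize
\bigskip

\noindent {\bf Keywords:} Banach--Mazur distance; Unconditional bases; Asymptotic centers; Gaussian polytopes; Determinant maximization.

\noindent {\bf 2020 MSC:} Primary 46B07; Secondary 46B20, 52A23, 60D05.

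\end{document}
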